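# Strongly Convex Minimax Problems on Which a Newton Interior-Point Method Fails for Every Common Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a discrete minimax problem is put in standard form with slack variables, each objective receives two multipliers: a free one for its equation and a positive one for its slack. We study the primal-dual Newton method for this form, with exact Hessians, one stepsize for all variables, and barrier parameters below any prescribed bound. We construct strongly convex quadratic problems, including the maximum of two parabolas, on which the method fails from an open set of starting points however the stepsizes are chosen. For two or more objectives, we also determine which initial multipliers are safe. If the free multipliers are componentwise at least as large as the positive ones, a simple line search solves every smooth, strongly convex problem with independent linear equality constraints and a strictly feasible point. For every other choice, there is a strongly convex quadratic problem on which all stepsize rules fail, even from a strictly feasible point.

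**Key Words.** Discrete min-max, Primal-dual interior-point methods, Stepsize strategies, Merit functions, Jamming.

## 1 Introduction

Since the work of El-Bakry *et al.* (Ref. 1), a common way to design an interior-point method for nonlinear programming has been to take the Newton direction for the perturbed optimality conditions and to seek global convergence through the stepsize. Obasanjo, Tzallas-Regas and Rustem (Ref. 2), building on Ref. 3, follow this approach for discrete minimax problems. They observe that a line search on the norm of the residual can lead to a maximum or a saddle point of a nonconvex problem. Their algorithm therefore begins with a penalty-barrier merit function, and switches to the residual, with a common primal and dual stepsize, only near the feasible set. Their analysis assumes that the Hessians along the iterates are uniformly positive definite on a null space (Assumption A7 of Ref. 2). We ask whether a better stepsize rule could make this assumption unnecessary, at least for strongly convex objectives.

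The closest earlier result is the example of Wächter and Biegler (Ref. 4), analyzed further in Refs. 5, 6. There, the linearized equality constraints and the bounds keep the iterates away from the feasible set, whatever the stepsizes. The example uses a nonconvex constraint and an infeasible start. Byrd, Marazzi and Nocedal (Ref. 7) study failures at singular points that come from the interaction of the Newton direction with a merit function. For convex programs with a single, positive multiplier per inequality, on the other hand, suitably damped Newton methods converge globally under mild conditions (see e.g. Ref. 8). We know of no earlier strongly convex, nondegenerate example on which every stepsize rule fails.

In this paper we give such examples for the Newton system of Ref. 2. That system carries a free multiplier $\alpha_j$ and a positive multiplier $\beta_j$ for each objective. The two agree at a solution, but the Hessian is formed with $\alpha$. We give a curvature test that decides, except in the borderline case, whether the iterates are trapped at a nondegenerate, nonoptimal vertex when a single multiplier blocks the step (Corollary 3.1). We deduce that the initial multipliers are safe for all regular strongly convex problems exactly when $\alpha^0\ge\beta^0$ (Theorems 3.2 and 3.3). The usual choice $\alpha^0=0$, $\beta^0=\mathbf e$ fails on the maximum of two parabolas, from an arbitrarily long interval of starting values (Theorem 4.1). Algorithm 1 of Ref. 2 fails on a rescaled version of this problem, whatever its parameters (Proposition 4.1).

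Two ingredients are known in other settings. Negative multipliers can make the KKT Jacobian of a monotone problem singular (Ref. 9), and the point at which our iterates are caught is a turning point with loss of strict complementarity, of the kind classified in parametric optimization (Ref. 10). These facts explain why a continuous Newton path can end. Our main task is to show that no sequence of finite steps can get past the end of the path.

Our class of problems is more benign than that of Ref. 4, but our class of methods is narrower. The results do not cover methods that modify the Hessian or keep using separate primal and dual stepsizes, such as `IPOPT` (Ref. 11).

## 2 Description of the Method

In this section we state the problem and define the class of iterations to which the results apply.

### 2.1 Minimax Problem

We consider

$$\min_{x\in R^n}\ F(x)=\max_{j=1,\dots,m} f_j(x)\quad\text{subject to}\quad g(x)=0,\ x\ge 0, \tag{1}$$

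where $f:R^n\to R^m$ and $g:R^n\to R^q$ are three times continuously differentiable. All our counterexamples have $q=0$.

As in Ref. 2, introduce a scalar $v$ and slacks $s\in R^m$. Put $\bar x=(x,s)\in R^N$, $N=n+m$, and $p=(v,\bar x)$. With $\mathbf e$ a vector of ones, problem (1) becomes

$$\min\{v \mid G(p)=0,\ \bar x\ge0\},\qquad G(p)=\begin{pmatrix}f(x)+s-v\mathbf e\\ g(x)\end{pmatrix}. \tag{2}$$

Let $y=(\alpha,\lambda)\in R^m\times R^q$ be the multipliers of the equations and $z=(\zeta,\beta)\in R^n\times R^m$ those of the bounds. Write $w=(p,y,z)$, and call $w$ *interior* if $(\bar x,z)>0$. The perturbed KKT conditions are $E(w;\mu)=0$, where

$$E(w;\mu)=\begin{pmatrix}H(w)\\ \bar XZ\mathbf e-\mu\mathbf e\end{pmatrix},\qquad
H(w)=\begin{pmatrix}1-\langle\mathbf e,\alpha\rangle\\ \nabla f(x)^T\alpha+\nabla g(x)^T\lambda-\zeta\\ \alpha-\beta\\ G(p)\end{pmatrix}, \tag{3}$$

$\bar X=\operatorname{diag}(\bar x)$ and $Z=\operatorname{diag}(z)$. The Jacobian $\nabla E(w)$ does not depend on $\mu$. Second derivatives enter it through

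$$Q=\sum_j\alpha_j\nabla^2f_j(x)+\sum_l\lambda_l\nabla^2g_l(x).$$

### 2.2 Newton System and Stepsizes

A *Newton sequence* is a finite or infinite sequence of interior points such that

$$\nabla E(w^k)\Delta w^k=-E(w^k;\mu_k),\qquad w^{k+1}=w^k+\tau_k\Delta w^k,\qquad \tau_k\in[0,1]. \tag{4}$$

The linear system is Eq. (15) of Ref. 2. If it is singular but consistent, any solution may be used. For $\delta\ge0$, a *$\delta$-sequence* is a Newton sequence with

$$0\le\mu_k\le\delta+\langle\bar x^k,z^k\rangle\quad\text{for all }k. \tag{5}$$

Condition (5) allows every barrier rule bounded by $\delta$, as well as the rules that take a fraction of the current complementarity gap.

Nothing else is required of the stepsizes. They may come from one or several merit functions, a filter or a centrality condition, or they may be chosen with knowledge of the solution.

**Remark 2.1** Put $\nu_k=\prod_{l<k}(1-\tau_l)$. Every affine component of $H$ equals $\nu_k$ times its initial value. In particular,

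$$\alpha^k-\beta^k=\nu_k(\alpha^0-\beta^0),\qquad 1-\langle\mathbf e,\alpha^k\rangle=\nu_k\big(1-\langle\mathbf e,\alpha^0\rangle\big). \tag{6}$$

Thus, if $\alpha^0_j<\beta^0_j$, the weight $\alpha_j$ turns negative when $\beta_j$ approaches zero faster than $\nu_k$.

### 2.3 Scaling

Let $q=0$ and $f_j(x)=L\phi_j(Px)+c$, where $L>0$, $c\in R$, and $P$ is a positive diagonal matrix. Consider the change of variables

$$(v,x,s,\alpha,\zeta,\beta)\mapsto\big((v-c)/L,\ Px,\ s/L,\ \alpha,\ P^{-1}\zeta/L,\ \beta\big). \tag{7}$$

Up to constant row factors, it turns $E(\cdot\,;\mu)$ for $f$ into $E(\cdot\,;\mu/L)$ for $\phi$. Newton's method is invariant under such transformations. Hence (7) maps $\bar\mu$-sequences for $f$ to $(\bar\mu/L)$-sequences for $\phi$, with the same stepsizes.

## 3 Convergence and Non-Convergence Results

In this section we first give conditions under which all $\delta$-sequences are trapped. These conditions do not involve convexity. We then apply them to classify the initial multipliers for convex problems.

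Fix a set $\mathcal A\subset\{1,\dots,N\}$ with $n+1-q$ elements, its complement $\mathcal I$, and an index $i\in\mathcal A$. Define the subspace

$$\mathcal F=\{w\mid \bar x_{\mathcal A}=0,\ z_{\mathcal I}=0\}.$$

Let $B(p)$ be the square Jacobian of the map $p\mapsto(G(p),\bar x_{\mathcal A})$. We call $w\in\mathcal F$ *regular* if $B(p)$ is nonsingular, $\bar x_{\mathcal I}>0$, $z_j>0$ for $j\in\mathcal A\setminus\{i\}$, and $z_i\ge0$.

For a direction $d$, we denote its blocks by $d_p,d_x,d_y,d_z$, and its $\bar x_i$ and $z_i$ components by $a(d)$ and $b(d)$. At a regular point we use the following quantities.

- The *active-set direction* $D(w)$ is the unique vector in $\mathcal F$ with $\nabla H(w)D(w)=-H(w)$. Its primal part is found from a system with matrix $B$, and its dual part then from one with matrix $B^T$. It depends continuously on $w$.
- We put $\gamma(w)=-z_i-b(D(w))$. Thus $\gamma>0$ means that a full step along $D$ makes $z_i$ negative.
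- The *edge* $u$ is the primal direction with $\nabla G(p)u=0$ whose $\bar x_i$ component is one and whose other components in $\mathcal A$ are zero. Its *curvature* is $\kappa(w)=\langle u_x,Qu_x\rangle$.

Finally, let

$$\Psi(w)=\big(H(w),\,(\bar x_jz_j)_{j\ne i}\big),\qquad \pi(w)=\bar x_iz_i .$$

Together these are the components of $E(w;0)$.

**Lemma 3.1** *Let $w$ be regular and $T=\nabla\Psi(w)$.*

*(i) There is a constant $C$ such that $\|d\|\le C(\|Td\|+|a(d)|)$ for all $d$.*

*(ii) There is a vector $\ell$ such that $\langle\ell,Td\rangle=b(d)-\kappa(w)a(d)$ for all $d$. Moreover, $\langle\ell,\Psi(w)\rangle=z_i+\gamma(w)$.*

*(iii) If $z_i>0$, then $\nabla E(w)$ is nonsingular, and the Newton direction for $\mu=0$ is $D(w)$.*

**Proof.** Suppose that $Td=0$. The product rows show that the $\bar x_j$ component of $d$ vanishes for $j\in\mathcal A\setminus\{i\}$ and that its $z_j$ component vanishes for $j\in\mathcal I$. Since also $\nabla G\,d_p=0$, we have $d_p=a(d)u$. The remaining rows are

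$$(0,Qd_x,0)+\nabla G^Td_y-(0,d_z)=0. \tag{8}$$

If $a(d)=0$, then $d_p=0$, and (8) gives $d=0$ because $B$ is nonsingular. This proves (i).

For general $d\in\ker T$, the inner product of (8) with $u$ gives $\kappa a(d)-b(d)=0$. The functional $b-\kappa a$ therefore vanishes on $\ker T$, so $\ell$ exists. We have $TD(w)=-\Psi(w)$ and $a(D(w))=0$. Hence $\langle\ell,\Psi(w)\rangle=-b(D(w))$, which proves (ii).

The only row of $\nabla E(w)$ missing from $T$ is $d\mapsto z_ia(d)$. Thus (iii) follows from (i) and the two identities for $D(w)$. ∎

### 3.1 Trapping of the Iterates

Suppose that $z_i=0$, $\gamma>0$ and $\kappa<0$ at a regular point. By Lemma 3.1(ii), a nearby Newton step reduces the positive quantity $z_i+|\kappa|\bar x_i$ by about $\gamma\tau$. This suggests that the stepsizes are summable. However, the Newton matrix can be nearly singular, so a step with very small $\tau$ can be long, and the errors of many such steps might accumulate. The next proof shows that these steps reduce the product $\pi$ by enough to pay for their errors.

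**Lemma 3.2** *Let $w^*$ be regular, with $z_i^*=0$, $\gamma(w^*)>0$ and $\kappa(w^*)<0$. There are $r>0$ and $M\ge1$ such that every $r$-sequence with $\|w^0-w^*\|\le r/M$ satisfies*

$$\|w^k-w^*\|\le M\|w^0-w^*\|\quad\text{for all }k.$$

*If the sequence is infinite, it converges and $\sum_k\tau_k<\infty$.*

**Proof.** Let $T,\ell,\gamma$ be taken at $w^*$, and put $\chi=-\kappa(w^*)>0$. The constants implicit in $O(\cdot)$ depend only on the problem and on $w^*$, provided that $r$ is small.

*Estimates for one step.* Consider a step $d=\tau\Delta w$ from an iterate $w$ with $\|w-w^*\|\le r$. Write $a=a(d)$ and $b=b(d)$. All complementarity products vanish at $w^*$, so (5) gives $\mu=O(r)$. By (4),

$$\nabla\Psi(w)d=-\tau\Psi(w^*)+O(r\tau), \tag{9}$$

and therefore

$$Td=-\tau\Psi(w^*)+O(r)(\tau+\|d\|).$$

For small $r$, parts (i) and (ii) of Lemma 3.1 give in turn

$$\|d\|=O(\tau+|a|),\qquad b+\chi a=-\gamma\tau+O(r)(\tau+|a|). \tag{10}$$

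Since $w+d$ is interior, $a>-r$ and $b>-r$. In particular $|a|\le a+2r$, and (10) yields

$$\chi|a|+\gamma\tau\le(2\chi+1)r+O(r)(\tau+|a|).$$

Hence $\tau$, $|a|$ and $\|d\|$ are all $O(r)$, and $\|d\|^2=O(r\tau+a^2)$. Taylor's formula and (9) now give

$$\Psi(w+d)-\Psi(w)=-\tau\Psi(w^*)+O(r\tau+a^2). \tag{11}$$

From the $i$th complementarity row of (4) and from (10),

$$\pi(w+d)-\pi(w)=\tau(\mu-\pi(w))+ab=-\chi a^2+O(r\tau+ra^2). \tag{12}$$

*A decreasing function.* Since $\langle\ell,\Psi(w^*)\rangle=\gamma>0$, we may put $c=\gamma/(2\|\Psi(w^*)\|)$. Define

$$\psi(w)=\Psi(w)-\Psi(w^*),\qquad V(w)=\langle\ell,\psi(w)\rangle+c\|\psi(w)\|+\Gamma\pi(w),$$

where $\Gamma>0$. By (11) and (12), there is a constant $C_1$, independent of $r$ and $\Gamma$, such that

$$V(w+d)-V(w)\le-\tfrac12\gamma\tau+C_1(r\tau+a^2)+\Gamma\big(C_1r\tau-\tfrac12\chi a^2\big).$$

Fix $\Gamma=2(C_1+1)/\chi$. For small $r$ we obtain

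$$V(w+d)-V(w)\le-\tfrac14\gamma\tau-a^2. \tag{13}$$

*Confinement.* At an interior point $w^*+h$, Lemma 3.1(ii) gives

$$V(w^*+h)\ge b(h)+\chi a(h)+c\|Th\|-O(\|h\|^2),$$

where $a(h),b(h)>0$. By Lemma 3.1(i), there are positive constants $r_1,c_1,c_2$, independent of $r$, such that

$$c_1\|h\|\le V(w^*+h)\le c_2\|h\| \tag{14}$$

at all interior points with $\|h\|\le r_1$. Choose $r\le r_1$ so small that every step from the ball of radius $r$ about $w^*$ ends in the ball of radius $r_1$. With $M=c_2/c_1$, the bound on $\|w^k-w^*\|$ follows from (13) and (14) by induction.

*Convergence.* Summing (13) gives $\sum_k(\tau_k+a_k^2)<\infty$. By (10)–(12), the steps tend to zero, and both $\Psi(w^k)$ and $\pi(w^k)$ converge.

By Lemma 3.1(i), $(\Psi,\bar x_i)$ is a $C^2$ coordinate system near $w^*$. In these coordinates, $\partial z_i/\partial\bar x_i=-\chi$ at $w^*$, so $\partial^2\pi/\partial\bar x_i^2=-2\chi$ there. Thus $\pi$ is strictly concave in $\bar x_i$ on a coordinate box, which contains the ball of radius $r$ if $r$ is small. The sequence therefore has at most two limit points. Since its steps tend to zero, it has exactly one. ∎

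We next show how iterates that start far from such a point are led to it. Call a compact set $\mathcal K$ *trapping* if, for every $\varepsilon>0$, there is a $\delta>0$ with the following property: every $\delta$-sequence that starts within distance $\delta$ of $\mathcal K$ stays within distance $\varepsilon$ of $\mathcal K$ and, if infinite, converges and has summable stepsizes.

**Theorem 3.1** *Let $\mathcal K$ be a nonempty compact set of regular points such that:*

*(B1) $\gamma>0$ on $\mathcal K$;*

*(B2) $w+\tau D(w)\in\mathcal K$ whenever $w\in\mathcal K$, $\tau\in[0,1]$ and $z_i+\tau b(D(w))\ge0$;*

*(B3) $\kappa<0$ on $\mathcal K_0=\{w\in\mathcal K\mid z_i=0\}$.*

*Then $\mathcal K$ is trapping.*

**Proof.** Fix $\varepsilon>0$. Around each point of $\mathcal K_0$, take the open ball of radius $\min\{r,\varepsilon\}/M$, with $r$ and $M$ from Lemma 3.2. Finitely many of these balls cover $\mathcal K_0$. Let $U$ be their union and $\delta_0$ the least of their values of $r$. Once a $\delta_0$-sequence enters $U$, the rest of it has the required properties. By compactness, there is a $\rho>0$ such that $U$ contains every point within distance $\rho$ of $\{w\in\mathcal K\mid z_i\le\rho\}$.

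By Lemma 3.1(iii), $\nabla E$ is nonsingular on the compact set $\mathcal K'=\{w\in\mathcal K\mid z_i\ge\rho\}$. Near this set, the Newton direction is $C^1$ in $w$ and affine in $\mu$. Hence there are $r',C>0$ such that

$$\|\Delta w-D(\tilde w)\|\le C(\|w-\tilde w\|+\delta) \tag{15}$$

whenever $\tilde w\in\mathcal K'$, $\|w-\tilde w\|\le r'$, and $\mu$ satisfies (5) at $w$. Put

$$\gamma_0=\min_{\mathcal K}\gamma,\qquad S=1+\max_{\mathcal K}z_i/\gamma_0,\qquad \theta=2\delta\exp(CS).$$

Choose $\delta\in(0,\delta_0]$ so that

$$\theta\le\min\{r',\varepsilon\},\qquad \theta\big(1+\max_{\mathcal K}\|D\|/\gamma_0\big)\le\rho.$$

Given a $\delta$-sequence and $\tilde w^0\in\mathcal K$ with $\|w^0-\tilde w^0\|\le\delta$, define

$$\tilde w^{k+1}=\tilde w^k+\tau_kD(\tilde w^k)$$

for as long as $\tilde w^k\in\mathcal K'$. Each of these steps reduces $\tilde z_i$ by at least $\gamma_0\tau_k$, so their stepsizes sum to at most $S$. By (15) and induction, the errors $e_k=\|w^k-\tilde w^k\|$ satisfy

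$$e_{k+1}+\delta\le(1+C\tau_k)(e_k+\delta)\le\theta .$$

If the comparison points never leave $\mathcal K'$, the iterates stay within $\varepsilon$ of $\mathcal K$. Their stepsizes are summable and their directions bounded, so the proof is complete in this case.

Otherwise, let $\tilde w^l$ be the first comparison point outside $\mathcal K'$. If $\tilde z^l_i\ge0$, then $\tilde w^l\in\mathcal K$ by (B2), and $\tilde z_i^l<\rho$. Hence $w^l\in U$. If $\tilde z^l_i<0$, then $\tilde z^l_i>-\theta$, because $z^l_i>0$. Reducing the last comparison stepsize by at most $\theta/\gamma_0$ gives, by (B2), a point of $\mathcal K_0$ within distance $\rho$ of $w^l$. Again $w^l\in U$. ∎

The simplest trapping sets are segments. Call $\hat p$ a *nondegenerate vertex* if it is feasible for (2), its active bounds are exactly those in $\mathcal A$, and $B(\hat p)$ is nonsingular. There is then a unique $\hat w=(\hat p,\hat y,\hat z)\in\mathcal F$ with $H(\hat w)=0$. The vertex fails to be a KKT point precisely when $\hat z$ has a negative component.

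**Corollary 3.1** *Let $\hat p$ be a nondegenerate vertex and let $w^\circ=(\hat p,y^\circ,z^\circ)\in\mathcal F$, with $z^\circ_{\mathcal A}>0$. Suppose that, on the segment from $w^\circ$ to $\hat w$, a component of $z_{\mathcal A}$ first vanishes at $w^*\ne\hat w$, and that $z_i$ is the only such component there. Then the segment $\mathcal K=[w^\circ,w^*]$ is trapping if $\kappa(w^*)<0$, and is not trapping if $\kappa(w^*)>0$.*

**Proof.** The points of $\mathcal K$ are regular. Since $H$ is affine in $(y,z)$, we have $D(w)=\hat w-w$ and $\gamma(w)=-\hat z_i>0$ on $\mathcal K$. Thus (B1) and (B2) hold, and the first assertion follows from Theorem 3.1.

Suppose that $\kappa(w^*)>0$. Let $w$ be interior with $\|w-w^*\|\le r$, and let $\nabla E(w)d=0$. Lemma 3.1 gives, as in (10), $\|d\|=O(|a|)$ and $b=\kappa(w^*)a+O(r|a|)$. For small $r$, the row $z_ia+\bar x_ib=0$ forces $a=0$, so $d=0$.

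Together with Lemma 3.1(iii), this gives a compact neighborhood $\mathcal N$ of $\mathcal K$ in which $\nabla E$ is nonsingular wherever $(\bar x,z)>0$. Since $H\neq0$ on $\mathcal K$, we may assume that $\|H\|$ is bounded away from zero on $\mathcal N$.

From any interior $w^0$ near $w^\circ$, follow the flow

$$\dot w=-\nabla E(w)^{-1}E(w;0).$$

It satisfies $E(w(t);0)=\exp(-t)E(w^0;0)$. The products are bounded away from zero on bounded time intervals, so the flow continues as long as it remains in $\mathcal N$. Since $\|H\|$ decays exponentially, it reaches the boundary of $\mathcal N$ in finite time. Its Euler approximations with small steps are Newton sequences with $\mu_k=0$, and they come arbitrarily close to this boundary. Hence $\mathcal K$ is not trapping. ∎

### 3.2 Safe and Unsafe Initial Multipliers

We now show that any violation of $\alpha^0\ge\beta^0$ can cause failure. We call a solution *nondegenerate* if it is a nondegenerate vertex whose active bounds all have positive multipliers. Such a solution satisfies linear independence, strict complementarity and second-order sufficiency.

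**Theorem 3.2** *Let $m\ge2$, $n=m-1$, $q=0$, $\bar\mu\ge0$ and $\varepsilon\in(0,1)$. Let $w^0$ be any interior point with $\alpha^0_j<\beta^0_j$ for some $j$. There are strongly convex quadratics $f_1,\dots,f_m$ such that:*

*(i) $G(p^0)=0$, so the starting point is strictly feasible;*

*(ii) the solution $x^*$ of (1) is nondegenerate and differs from $x^0$;*

*(iii) every $\bar\mu$-sequence that starts in a certain neighborhood of $w^0$ has all its $x$-iterates within distance $\varepsilon\|x^*-x^0\|$ of $x^0$. If the sequence is infinite, it converges to a point that is not a KKT point.*

**Proof.** Renumber so that $\alpha^0_1<\beta^0_1$. With $t=x-x^0$ and a parameter $h>4$, define

$$\phi_m=\tfrac12\|t\|^2-\tfrac12t_1+\frac1{2m}\sum_{j=2}^{m-1}t_j,$$

$$\phi_1=\phi_m-t_1+\tfrac12ht_1^2,\qquad \phi_j=\phi_m-t_j\quad(1<j<m).$$

These strongly convex functions are all equal at $t=0$ and at $t=(2/h,0,\dots,0)$. At both points, the gradients of $\phi_j-\phi_m$, $j<m$, are independent. Both are therefore nondegenerate vertices, with $\mathcal A$ the set of all slacks. The multipliers $\alpha=\beta$ at the two vertices are, respectively,

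$$\Big(-\frac12,\ \frac1{2m},\dots,\frac1{2m},\ 1+\frac1m\Big),\qquad
\Big(\frac12-\frac2h,\ \frac1{2m},\dots,\frac1{2m},\ \frac2h+\frac1m\Big).$$

The second vector is positive, so the second vertex is the unique solution and is nondegenerate.

Apply Corollary 3.1 at the first vertex, with $w^\circ$ given by

$$v=0,\quad x=x^0,\quad s=0,\quad \alpha=\alpha^0,\quad \zeta=0,\quad \beta=\beta^0 .$$

On the segment $\nu w^\circ+(1-\nu)\hat w$, the only component of $\beta$ that reaches zero is $\beta_1$. It does so at $\nu^*=1/(1+2\beta^0_1)$, where $\alpha_1=-\nu^*(\beta_1^0-\alpha_1^0)$. The edge that releases $s_1$ has $u_x=(1,0,\dots,0)$, so

$$\kappa(w^*)=1-\nu^*+\nu^*\langle\mathbf e,\alpha^0\rangle-h\nu^*(\beta^0_1-\alpha^0_1).$$

Since $\nu^*$ does not depend on $h$, we can fix $h$ so that $\kappa(w^*)<0$. The segment $[w^\circ,w^*]$ is then trapping. Let $\delta$ correspond to the distance $\varepsilon/h$.

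It remains to fit the problem to $w^0$. By the inverse function theorem, for large $L$ there is a point $x_L>0$, tending to $x^0$ as $L\to\infty$, with

$$\phi_m(x_L)-\phi_j(x_L)=(s^0_j-s^0_m)/L\qquad(j<m).$$

Let $P$ be the diagonal matrix with $Px^0=x_L$, and put

$$f_j(x)=L\phi_j(Px)+v^0-s^0_m-L\phi_m(x_L).$$

Then (i) holds. As $L\to\infty$, we have $P\to I$ and $\|x^*-x^0\|\to2/h$, which gives (ii). The image of $w^0$ under (7) tends to $w^\circ$.

For large $L$, every $\bar\mu$-sequence starting near $w^0$ is thus mapped to a $\delta$-sequence starting within $\delta$ of $w^\circ$. Its iterates satisfy $\|Px-x^0\|\le\varepsilon/h$, so $\|x-x^0\|\le\varepsilon/h+o(1)$ uniformly as $L\to\infty$. This gives the bound in (iii) for large $L$. The limit is not a KKT point, because every KKT point of this convex problem has $x=x^*$. ∎

In Theorem 3.2, the weights $\alpha^0$ may be positive and sum to one, the products $\bar x^0_jz^0_j$ may all be equal, and $\|\alpha^0-\beta^0\|$ may be arbitrarily small.

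For the converse, we use a residual line search with a centrality safeguard, in the manner of Ref. 1. The argument is of a standard type, and we include it to show that the condition in Theorem 3.2 is exact.

**Rule S.** Let $\mu$ run through a positive sequence decreasing to zero. At the start of the inner loop for $\mu$, set $\underline\pi=\frac12\min\{\mu,\min_j\bar x_jz_j\}$. At each inner iteration, take the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ for which the new point is interior, all its products are at least $\underline\pi$, and

$$\|E(w+\tau\Delta w;\mu)\|\le(1-\tau/2)\|E(w;\mu)\|.$$

End the inner loop when $\|E(w;\mu)\|\le\mu$.

**Theorem 3.3** *Let the $f_j$ be strongly convex. Let $g$ be affine, with a Jacobian of full row rank, and let $g(x^\sharp)=0$ for some $x^\sharp>0$. From any interior $w^0$ with $\alpha^0\ge\beta^0$, Rule S is well defined and every inner loop is finite. The values of $x$ at the ends of the inner loops converge to the solution of (1).*

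**Proof.** By (6), $\alpha^k\ge\beta^k>0$. Each of $\langle\mathbf e,\alpha^k\rangle$ and $\langle\mathbf e,\beta^k\rangle$ lies between its initial value and one. Thus $\alpha^k$ and $\beta^k$ are bounded, and their sums are bounded away from zero.

We claim that any set of iterates on which $\|E(w;0)\|$ is bounded is itself bounded. For an iterate $w=w^k$, put $\tilde x=\nu_kx^0+(1-\nu_k)x^\sharp$. These points lie in a compact subset of the positive orthant, and $g(x)=g(\tilde x)$ by Remark 2.1. Take the inner product of the second block of $H$ with $x-\tilde x$. The term in $\lambda$ vanishes, and $\langle\zeta,x\rangle$ is bounded. Strong convexity gives constants $c,C>0$ such that

$$c\|x-\tilde x\|^2+\langle\zeta,\tilde x\rangle\le C(1+\|x-\tilde x\|).$$

This bounds $x$ and $\zeta$, and the rank condition then bounds $\lambda$. The largest $\beta_j$ is bounded away from zero, so the corresponding $s_j$ is bounded. The bound on $G$ now bounds $v$ and all the other slacks. This proves the claim.

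The iterates of one inner loop therefore lie in a compact set of interior points with $\alpha\ge\beta$. At such a point $Q$ is positive definite. If $\nabla E(w)d=0$, the inner product of (8) with $d_p$ and the product rows give

$$\langle d_x,Qd_x\rangle=\langle d_{\bar x},d_z\rangle=-\langle d_{\bar x},\bar X^{-1}Zd_{\bar x}\rangle .$$

Hence $d_{\bar x}=d_z=0$, and the remaining rows give $d=0$. Thus $\nabla E^{-1}$ is bounded on this compact set, and

$$E(w+\tau\Delta w;\mu)=(1-\tau)E(w;\mu)+O\big(\tau^2\|E(w;\mu)\|^2\big).$$

In particular, each new product is at least $\underline\pi+\tau\mu/2-O(\tau^2)$. All sufficiently small stepsizes are acceptable, uniformly over the loop. The residual decreases geometrically, so the loop ends.

At the ends of the loops, $E(w;0)\to0$. These points are bounded by the claim, and each of their limit points is a KKT point. By strong convexity, its $x$ component is the unique solution. ∎

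**Remark 3.1** Ref. 2 also permits a unit step in $y$ together with a step $\tau<1$ in $z$. After such a step, $\alpha-\beta=(1-\tau)\Delta\beta$. If $\langle\mathbf e,\beta\rangle=1$ before the step, then $\langle\mathbf e,\Delta\beta\rangle=0$, so the condition $\alpha\ge\beta$ is lost unless $\Delta\beta=0$.

## 4 Examples

In this section we show that the start need not be close to a vertex, and we then apply the results to Algorithm 1 of Ref. 2.

**Example 4.1** Let $n=1$, $m=2$, $q=0$ and $\xi\ge1$. With $t=x-\xi$, put

$$\phi_1=(t-2)^2,\qquad\phi_2=4(t-1)^2,\qquad f_j=L\phi_j . \tag{16}$$

The parabolas cross at $t=0$, where both are decreasing, and at $t=4/3$. The second crossing is the nondegenerate solution. Its weights are $(2/3,1/3)$, and the optimal value is $F^*=4L/9$.

**Theorem 4.1** *For every $\xi\ge1$ and $\bar\mu\ge0$, the following holds for all sufficiently large $L$. Every $\bar\mu$-sequence for (16) that starts at, or sufficiently near, a point with*

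$$x^0\in[1,\xi],\qquad v^0=F(x^0),\qquad s^0=\mathbf e,\qquad z^0=\mathbf e,\qquad y^0=0$$

*satisfies $F(x^k)>8F^*$ for all $k$. If it is infinite, it converges to a point that is not a KKT point.*

**Proof.** We apply Theorem 3.1 to $\phi$, with $\mathcal A$ the two slacks and $i$ the index of $s_2$. For $t\in[1-\xi,0]$, put

$$\omega=\phi_1'-\phi_2'=4-6t\in[4,\,6\xi-2].$$

Then $B$ is nonsingular, $u_x=1/\omega$, and $Q=2\alpha_1+8\alpha_2$. Let $c=16/(6\xi-2)$, and let $\bar v$ be a constant to be fixed below. Define $\mathcal K$ as the set of $w\in\mathcal F$ with $\beta_2\ge0$ that satisfy, for some $\nu\in[0,1]$,

$$1-\xi\le t\le0,\quad |v|\le\bar v,\quad \beta=\alpha+\nu\mathbf e,\quad \alpha_1+\alpha_2=1-\nu,\quad Q\le-c(1-\nu). \tag{17}$$

Since $Q=2(1-\nu)+6\alpha_2\le0$, we have $-\nu\le\alpha_2\le0$ and $\beta_1=1-\alpha_2\ge1$. Thus $\mathcal K$ is a compact set of regular points.

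For $w\in\mathcal K$, let $w^+=w+D(w)$. The linearized constraints $\phi_j+\phi_j'(t^+-t)=v^+$ give

$$t^+=-3t^2/\omega\in[t,0].$$

They also show that $v^+$ is a continuous function of $t$ alone. Choose $\bar v$ to bound $|v^+|$, $\phi_1$ and $\phi_2$ for $t\in[1-\xi,0]$.

The other equations give $\beta^+=\alpha^+$, $\alpha_1^++\alpha_2^+=1$, and

$$\alpha_2^+=\frac{\phi_1'+Q(t^+-t)}{\omega}\le\frac{2t-4}{\omega}<0,\qquad Q^+=2+6\alpha_2^+\le-\frac{16}{\omega}\le-c .$$

Since $\gamma=-\alpha_2^+$, condition (B1) holds. Moreover, $w^+$ satisfies (17) with $\nu=0$. The conditions in (17) define a convex set of pairs $(w,\nu)$, so (B2) follows.

Finally, suppose that $\beta_2=0$. If $\nu<1$, then $Q<0$ by (17). If $\nu=1$, then $\alpha=(1,-1)$ and $Q=-6$. Hence $\kappa=Q/\omega^2<0$, which is (B3).

Thus $\mathcal K$ is trapping. Let $\delta$ correspond to $\varepsilon=1/10$. Under (7), each of the stated starting points is mapped to within $\sqrt3/L$ of a point of $\mathcal K$ with $\nu=1$ and $\alpha=0$. If $L>\max\{\sqrt3,\bar\mu\}/\delta$, all iterates therefore have $t\le1/10$. Consequently

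$$F(x^k)\ge L(19/10)^2>8F^*,$$

and the same bound holds at the limit. ∎

**Example 4.2** The particular coefficients in (16) are not important. Let two convex functions cross at $\hat x>0$, with $f_2'<f_1'<0$ there. Take $\alpha^\circ=0$ and any $\beta^\circ>0$. In Corollary 3.1, the weights at $w^*$ are a positive multiple of $(|f_2'|,-|f_1'|)$. The segment is therefore trapping if

$$f_2''/|f_2'|>f_1''/|f_1'|\quad\text{at }\hat x,$$

and is not trapping if the reverse strict inequality holds. For parabolas, the condition says that the steeper one has the nearer minimizer.

We turn to Algorithm 1 of Ref. 2, with exact derivatives. It sets $v^0=F(x^0)$ and ends an inner loop only if $\|E(w;\mu)\|\le\eta\mu$, where $\eta<1$. It switches to the residual merit function when $0<\|G\|^2\le\epsilon_G$ and

$$\Delta v-\mu\langle\Delta\bar x,\bar X^{-1}\mathbf e\rangle-c_k\|G\|^2+\sigma\|\Delta\bar x\|^2>0, \tag{18}$$

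where $c_k$ is the penalty parameter and $\sigma>0$. From then until the end of the inner loop, its steps have the form (4).

**Proposition 4.1** *Fix any values of the parameters of Algorithm 1 of Ref. 2 other than its stopping tolerance. There are a problem with two strongly convex parabolas and an open set of starting values $(\bar x^0,y^0,z^0)$ for which all iterates satisfy $F(x^k)>8F^*>0$. For every sufficiently small stopping tolerance, the algorithm switches merit functions at its first iteration and never completes its first inner loop.*

**Proof.** Let $\mu$ be the initial barrier parameter. Take $\phi_j$ from (16) with $\xi=1$, and put $f_j(x)=L\phi_j(x/\Lambda)$. Start from

$$x^0=\Lambda,\quad s^0=\varsigma\mathbf e,\quad \alpha^0=0,\quad \zeta^0=1/\Lambda,\quad \beta^0=(1+2\mu,\,1),$$

where $\varsigma>0$ and $2\varsigma^2<\epsilon_G$. Then $G(p^0)=\varsigma\mathbf e$.

The image of the start under (7) does not depend on $\Lambda$. As $L\to\infty$, it tends to a point $w^\circ$ over the vertex $t=0$, where $\hat\alpha=(2,-1)$. In Corollary 3.1, $w^*$ is the midpoint of $[w^\circ,\hat w]$, and $Q=-2$ there. So $[w^\circ,w^*]$ is trapping.

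Fix $L$ so large that the initial Newton matrix is nonsingular and that, after scaling, all $\mu$-sequences from a neighborhood of the start stay within $1/10$ of this segment. As before, $F(x^k)>8F^*$. On the segment, $\beta_1-\alpha_1\ge\mu+\frac12$. Hence these sequences satisfy

$$\|E(w^k;\mu)\|\ge\beta^k_1-\alpha_1^k>\mu ,$$

and never pass the test that ends the inner loop.

It remains to force the switch. We first check that $\Delta x\ne0$ at the start; by scaling, we may take $\Lambda=1$. Suppose that $\Delta x=0$, and mark the full Newton point by $+$. Then $\zeta^+=\mu$, and the stationarity equations give

$$\beta^+=\alpha^+=\big(2+\mu/(4L),\ -1-\mu/(4L)\big).$$

The complementarity rows give $s_j^+=\mu/\beta_j^0+\varsigma(1-\beta_j^+/\beta_j^0)$, so $s_1^+<\mu+\varsigma<s_2^+$. But the linearized constraints require $s_1^+=s_2^+$, a contradiction.

Now $\Delta x$ is proportional to $\Lambda$, while $\Delta v$, $\Delta s$, $\Delta x/x^0$ and $G(p^0)$ do not depend on $\Lambda$. Thus (18) holds for large $\Lambda$. By continuity, both switching conditions hold near the start.

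The outer stopping test is therefore evaluated only at the starting point, where $E\ne0$, and it is not met if the tolerance is small. If it is met, the algorithm returns the starting point, which also has $F>8F^*$. ∎

**Remark 4.1** These examples do not contradict the convergence theorems of Ref. 2, because Assumption A7 fails at the trapping points. The problems are smooth and strongly convex, their solutions are nondegenerate, and the iterates and Hessians stay bounded. The examples show that these properties together cannot take the place of A7.

## 5 Conclusions

We have shown that, for minimax problems in standard form, the exact primal-dual Newton method with a common stepsize and bounded barrier parameters cannot be made globally convergent by any stepsize rule, even for two strongly convex parabolas. The obstruction is an invariant of the Newton steps themselves, so it is unaffected by the choice of merit functions or by switching between them. The examples use a sufficiently large scale factor $L$, which we have not estimated numerically.

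For strongly convex problems with regular linear constraints, the obstruction is removed by initializing with $\alpha^0\ge\beta^0$, for instance by identifying the two multipliers. With two or more objectives, no weaker condition on the initial multipliers alone suffices. A method that accepts arbitrary initial multipliers must go outside the class (4)–(5), for example by modifying the Hessian, resetting multipliers or using separate stepsizes.
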